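# Isoperimetric Inequalities for Equivariance-Based Control Barrier Functions around Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a system is equivariant under rigid motions, a Control Barrier Function (CBF) for a half-space can be shifted along the boundary of a convex obstacle. We ask how many states the resulting barrier excludes, and which obstacle of a given size excludes the fewest. We assume that the safe set of the half-space CBF is described by a Lipschitz clearance margin, and we average volumes over the orientation of the vehicle.

For every planar system of this kind, we prove that the disc is optimal, with a deficit at least proportional to the excess perimeter. We also determine the price of using the half-space CBF only along the nearest-point normal. Its supremum over all planar convex obstacles is finite and equals the Dirichlet energy of the margin. In higher dimensions, the ball is optimal if the margin is *ridge-free*, a condition that we verify for the double integrator with norm-bounded input and for the Dubins vehicle. For these two systems and the kinematic bicycle, the conclusion extends to the maximal safe set. At nonzero speed and among convex obstacles of given volume, only balls minimize the volume of states from which a collision is inevitable.

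## I. Introduction

A Control Barrier Function [1] divides the state space into a safe set, which a controller can keep invariant, and a remainder that must not be entered. Under input bounds, the remainder is larger than the obstacle, because a vehicle needs room to brake or to turn. Its volume is the simplest measure of what a barrier costs.

Wiltz and Dimarogonas [2] showed that equivariant dynamics make barriers cheap to compute. If the obstacle shares a symmetry of the dynamics, as a disc does, then their reachability-based CBF can be computed on a slice of the state space. For other convex obstacles, they shift one half-plane CBF along the boundary. With complete knowledge of that CBF, they take the maximum $B_1$ of all shifted copies. With partial knowledge, they use each copy only along its own normal line and obtain a function $B_2\le B_1$.

Symmetric obstacles therefore save computation. In this paper, we ask whether they also save states. *Among convex obstacles of a given volume, does the ball exclude the least?* The same analysis determines how much $B_2$ can lose against $B_1$ in the plane.

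Barriers built from supporting half-spaces are also studied in [3]–[5]. Trende and Ögren [3] compare nearest-point and optimized hyperplanes through examples and simulations, and in [4] they find the maximal safe set of a Dubins car facing a half-plane. Inevitable collision states were introduced in [6]. We know of no earlier result on the obstacle shape that minimizes their volume.

On the geometric side, the excluded positions form a Wulff shape. If the margin is a support function, this shape is a Minkowski sum, and the classical kinematic formula answers our question [7]. The margins of the vehicles considered here are not support functions, and one is led to inner parallel bodies instead. Matheron [8] bounded their area in the plane by an alternating Steiner polynomial, and our planar argument uses a variant of that bound. His conjectured extension to higher dimensions is false [9], so a different argument is needed there. We use the classical technique of differentiating along inner parallel bodies [7, Sec. 7.5], [10], applied to the obstacle and the margin simultaneously.

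We make three contributions, all under Assumptions 1 and 2 below.

1. For every planar system, the disc minimizes the area excluded by $B_1$ (Theorem 4). The additional area excluded by $B_2$ has a sharp bound that does not depend on the obstacle (Theorem 3).
2. In every dimension, the excluded volume is bounded below by a kinematic term plus an integral over the obstacle (Theorem 6). The ball is a minimizer if the margin is ridge-free (Theorem 8). We do not know whether this condition can be dropped in dimensions three and higher.
3. For three standard vehicles at nonzero speed, the ball is the unique convex obstacle of given volume with the fewest inevitable collision states (Corollary 11).

Section II fixes the setting. Sections III and IV treat the plane and higher dimensions, respectively. Section V contains the case studies, Section VI evaluates the formulas, and Section VII concludes.

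*Notation:* Let $d\ge2$. The closed unit ball and the unit sphere of $\mathbb R^d$ are $\mathcal B$ and $\mathbb S$. The uniform probability measures on $\mathbb S$ and $SO(d)$ are $\sigma$ and $dQ$. For a function $\varphi$ on $\mathbb S$, let $\bar\varphi=\int\varphi\,d\sigma$ and $\varphi^Q(n)=\varphi(Q^{-1}n)$. Sums of sets are Minkowski sums.

A convex body $\mathcal K$ is a compact convex set with nonempty interior. It has volume $|\mathcal K|$, surface area $S(\mathcal K)$ (perimeter if $d=2$), and support function $h_{\mathcal K}(n)=\max_{p\in\mathcal K}\langle n,p\rangle$. The depth $\delta_{\mathcal K}(p)$ of $p\in\mathcal K$ is its distance to $\partial\mathcal K$, and the largest depth is the inradius $\iota$. The inner parallel bodies are $\mathcal K_{-t}=\{p\in\mathcal K\mid\delta_{\mathcal K}(p)\ge t\}$.

## II. Background

Consider $\dot x=f(x,u)$, $u\in\mathcal U$, with state $x=(p,z)$. Here $p\in\mathbb R^d$ is the position. The remaining states $z$, such as heading or velocity, lie in a manifold on which $SO(d)$ acts smoothly. The obstacle is a convex body $\mathcal K$. A state is *viable* if some trajectory starting from it never enters $\operatorname{Int}\mathcal K$.

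### A. Shifting a CBF along an Obstacle

CBFs are understood in the Dini sense of [2, Def. 1], without requiring a compact safe set.

**Assumption 1.** The dynamics are strongly equivariant [2, Def. 3] under all rigid motions $(p,z)\mapsto(Qp+q,Qz)$. In particular, these motions map trajectories to trajectories.

**Assumption 2.** A CBF for the half-space $\langle e_1,p\rangle\ge0$ is given, and its safe set is $\{\langle e_1,p\rangle\ge\varrho(z)\}$. The function $\varrho\ge0$ is locally Lipschitz and invariant under the rotations that fix $e_1$.

The invariance requirement is void for $d=2$. Define the *margin* by $\rho_z(Qe_1)=\varrho(Q^{-1}z)$. Thus $\rho_z(n)$ is the clearance required from a wall with normal $n$. It is Lipschitz in $n$ and satisfies $\rho_{Qz}=\rho_z^Q$.

Only signs of barrier values matter below. We may therefore represent the copy of the CBF on the supporting half-space with normal $n$ by

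$$b_n(x)=\langle n,p\rangle-h_{\mathcal K}(n)-\rho_z(n).$$

For $p\notin\mathcal K$, let $\nu(p)$ be the unit vector pointing to $p$ from the nearest point of $\mathcal K$. The two constructions of [2] become

$$B_1(x)=\max_{n\in\mathbb S}b_n(x),\qquad B_2(x)=b_{\nu(p)}(x)=\operatorname{dist}(p,\mathcal K)-\rho_z(\nu(p)).$$

The first is that of [2, Thm. 8], with the parameter ranging over $\mathbb S$. The second, defined for $p\notin\mathcal K$, is that of [2, Thm. 9] as applied in Examples 3 and 4 there. We only measure the set that $B_2$ excludes, so the further hypotheses of that theorem are not needed.

**Definition 1** (Excluded volume). For a fixed $z$, let

$$\Phi_1(\mathcal K)=\int\big|\{p\mid B_1(p,Qz)<0\}\big|\,dQ,$$

$$\Phi_2(\mathcal K)=|\mathcal K|+\int\big|\{p\notin\mathcal K\mid B_2(p,Qz)<0\}\big|\,dQ.$$

Integrating $\Phi_i$ against a rotation-invariant measure in $z$ gives the excluded volume in the state space. If copies of $\mathcal K$ are scattered by a Poisson process of intensity $\lambda$ with independent uniform orientations, then $e^{-\lambda\Phi_i(\mathcal K)}$ is the probability that none of their barriers excludes a given state.

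From now on, $z$ is fixed and $\rho=\rho_z$.

### B. Wulff Shapes

The Wulff shape of a continuous function $\varphi$ on $\mathbb S$ is

$$\mathcal W(\varphi)=\{p\mid\langle n,p\rangle\le\varphi(n)\ \ \forall n\in\mathbb S\}.$$

For example, $\mathcal K_{-t}=\mathcal W(h_{\mathcal K}-t)$. The positions with $B_1<0$ form the interior of $\mathcal W(h_{\mathcal K}+\rho)$, so

$$\Phi_1(\mathcal K)=\int|\mathcal W(h_{\mathcal K}+\rho^Q)|\,dQ. \tag{1}$$

For $t\ge0$, define

$$\mathcal L_t=\mathcal W(t+\rho),\qquad g_t=h_{\mathcal L_t}-t.$$

Then $\Phi_1(t\mathcal B)=|\mathcal L_t|$. Since $t\mathcal B\subseteq\mathcal L_t$, we have $0\le g_t\le\rho$.

We use the following standard facts from [7]. Here $\mathcal M$ is a convex body, and $\mathcal N$ is nonempty, compact and convex.

**(F1)** The surface area measure $S_{\mathcal M}$ assigns to a Borel set $\mathcal E\subseteq\mathbb S$ the area of the boundary points having an outer normal in $\mathcal E$. It is positive on every open hemisphere. Moreover, $d|\mathcal M|=\int h_{\mathcal M}\,dS_{\mathcal M}$ and $S_{\mathcal M+\mathcal N}\ge S_{\mathcal M}$.

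**(F2)** (Aleksandrov; [7, Sec. 7.5].) If $\mathcal M=\mathcal W(\varphi)$ is a convex body, then $\mathcal W$ is continuous at $\varphi$, and $h_{\mathcal M}=\varphi$ on the support of $S_{\mathcal M}$. For continuous $\chi$,

$$\frac{d}{d\lambda}\Big|_{\lambda=0}|\mathcal W(\varphi+\lambda\chi)|=\int\chi\,dS_{\mathcal M}.$$

In particular, $\frac d{dt}|\mathcal K_{-t}|=-S(\mathcal K_{-t})$ for $0\le t<\iota$.

**(F3)** The function $|\cdot|^{1/d}$ is concave under Minkowski combinations, and $\int h_{\mathcal N}\,dS_{\mathcal M}\ge d|\mathcal M|^{(d-1)/d}|\mathcal N|^{1/d}$. At fixed volume, only balls minimize the surface area.

**(F4)** If $|\mathcal M|=|r\mathcal B|$, then $\int|\mathcal M+Q\mathcal N|\,dQ\ge|r\mathcal B+\mathcal N|$. This combines the kinematic formula with the fact that balls minimize every intrinsic volume at fixed volume.

**(F5)** For $d=2$, parameterize $\mathbb S$ by the angle and set

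$$A(\varphi)=\frac12\int_0^{2\pi}(\varphi^2-\varphi'^2).$$

Support functions are Lipschitz, and they are characterized by $\varphi''+\varphi\ge0$ in the sense of distributions. Furthermore, $h_{\mathcal M}''+h_{\mathcal M}=S_{\mathcal M}$, $|\mathcal M|=A(h_{\mathcal M})$, and $S(\mathcal M)=2\pi\bar h_{\mathcal M}$.

## III. Excluded Area of Planar Systems

### A. The Price of Partial Knowledge

The volume excluded by $B_2$ can be computed exactly in every dimension.

**Proposition 1.** It holds that $\Phi_2(\mathcal K)=\int|\mathcal K+\rho(n)\mathcal B|\,d\sigma(n)$. Hence balls minimize $\Phi_2$ at fixed volume. For $d=2$,

$$\Phi_2(\mathcal K)=|\mathcal K|+\bar\rho\,S(\mathcal K)+\pi\overline{\rho^2}. \tag{2}$$

*Proof.* For fixed $p\notin\mathcal K$, the vector $Q^{-1}\nu(p)$ is uniformly distributed. The fraction of rotations for which $p$ is excluded is therefore $\sigma\{n\mid\rho(n)>\operatorname{dist}(p,\mathcal K)\}$. Integration over $p$ and Fubini's theorem give the formula. Minimality follows from (F3), and (2) is Steiner's formula. ∎

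The function $B_1$ is harder to analyze, because some half-spaces in (1) may be redundant, and which ones depends on both $\mathcal K$ and $Q$. In the plane, ignoring this effect gives an error of known sign. For $\varphi=h_{\mathcal M}-t$, the first part of the next lemma is the planar bound of [8].

**Lemma 2.** Let $d=2$. If $\varphi$ is Lipschitz and $\mathcal W(\varphi)$ is a convex body, then $|\mathcal W(\varphi)|\ge A(\varphi)$. Consequently, every Lipschitz function $g$ with $0\le g\le\rho$ satisfies

$$\Phi_1(\mathcal K)\ge|\mathcal K|+\bar g\,S(\mathcal K)+A(g). \tag{3}$$

*Proof.* Let $\mathcal M=\mathcal W(\varphi)$ and $\chi=\varphi-h_{\mathcal M}\ge0$. By (F2), $\chi$ vanishes on the support of $S_{\mathcal M}$. Expanding $A$ and using (F5) gives

$$A(\varphi)=A(h_{\mathcal M})+\int\chi\,dS_{\mathcal M}+A(\chi)=|\mathcal M|+A(\chi).$$

By (F1), each component of $\{\chi>0\}$ is an arc shorter than $\pi$, and $\chi$ vanishes at its ends. Wirtinger's inequality gives $\int\chi^2\le\int\chi'^2$ on each such arc. Thus $A(\chi)\le0$, which proves the first claim.

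The set $\mathcal W(h_{\mathcal K}+g^Q)$ contains $\mathcal K$ and is contained in $\mathcal W(h_{\mathcal K}+\rho^Q)$. Therefore

$$|\mathcal W(h_{\mathcal K}+\rho^Q)|\ge A(h_{\mathcal K}+g^Q)=|\mathcal K|+A(g)+\int_0^{2\pi}\big(h_{\mathcal K}\,g^Q-h_{\mathcal K}'\,(g^Q)'\big).$$

Averaging over $Q$ replaces $g^Q$ by $\bar g$ and $(g^Q)'$ by zero. This yields (3). ∎

**Theorem 3** (Price of partial knowledge). Let $d=2$, and let Assumptions 1 and 2 hold. Every convex body $\mathcal K$ satisfies

$$0\le\Phi_2(\mathcal K)-\Phi_1(\mathcal K)\le\frac12\int_0^{2\pi}\rho'^2. \tag{4}$$

The upper bound is attained if $h_{\mathcal K}+\rho^Q$ is a support function for all $Q$. For every margin, it is approached by discs whose radius tends to infinity.

*Proof.* The lower bound follows from $B_1\ge B_2$. For the upper bound, take $g=\rho$ in (3) and subtract from (2). If every $h_{\mathcal K}+\rho^Q$ is a support function, then (3) is an equality by (F5).

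For $\mathcal K=t\mathcal B$, the slack in the upper bound is

$$A(t+g_t)-A(t+\rho)=2\pi t(\bar g_t-\bar\rho)+A(g_t)-A(\rho)\le A(g_t)-A(\rho).$$

Given $\varepsilon>0$, choose a smooth $\tilde\rho$ with $\rho-\varepsilon\le\tilde\rho\le\rho$. For large $t$, the function $t+\tilde\rho$ is a support function, which implies $g_t\ge\tilde\rho$. Hence $g_t\to\rho$ uniformly. The Dirichlet integral is lower semicontinuous under uniform convergence, so $\limsup_{t\to\infty}A(g_t)\le A(\rho)$. The slack therefore tends to zero. ∎

Thus the two constructions agree in the term proportional to the perimeter. Their difference stays bounded, whatever the size of the obstacle and the number of its corners.

### B. Optimality of the Disc

**Theorem 4** (Planar isoperimetric inequality). Let $d=2$, and let Assumptions 1 and 2 hold. Every convex body $\mathcal K$ of area $\pi r^2$ satisfies

$$\Phi_1(\mathcal K)\ge\Phi_1(r\mathcal B)+\bar g_r\,\big(S(\mathcal K)-2\pi r\big). \tag{5}$$

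If $\rho\not\equiv0$, then $\bar g_r>0$, and discs are the only minimizers of $\Phi_1$ at fixed area.

*Proof.* Since $r+g_r$ is the support function of $\mathcal L_r$,

$$\Phi_1(r\mathcal B)=A(r+g_r)=\pi r^2+2\pi r\,\bar g_r+A(g_r).$$

Comparison with (3) for $g=g_r$ proves (5).

Suppose that $\rho(n)>0$. On a neighborhood of $n$, the margin is bounded away from zero. Outside that neighborhood, $\langle\cdot,n\rangle$ is bounded away from one. Hence $(r+\varepsilon)n\in\mathcal L_r$ for small $\varepsilon>0$. The continuous function $g_r\ge0$ is then positive at $n$, so $\bar g_r>0$. Uniqueness follows from (F3). ∎

The theorem places no restriction on the order of the system, and it does not require the given CBF to be optimal or mirror symmetric.

## IV. Excluded Volume Beyond the Planar Case

We now build up the margin gradually through the family $g_t$. The volume gained at stage $t$ will be bounded below using the layer of the obstacle at depth $t$.

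### A. A Lower Bound for Arbitrary Margins

The definition of $\mathcal L_t$ gives, for $t\le t'$ and $\lambda\in[0,1]$,

$$\mathcal L_t+(t'-t)\mathcal B\subseteq\mathcal L_{t'},\qquad(1-\lambda)\mathcal L_t+\lambda\mathcal L_{t'}\subseteq\mathcal L_{(1-\lambda)t+\lambda t'}.$$

Moreover, $\mathcal L_t$ decreases to $\mathcal L_0$ as $t\downarrow0$. Hence $g_t(n)$ and $\bar g_t$ are nondecreasing, concave and continuous in $t\ge0$. The right derivative

$$w(t)=\frac{d^+}{dt}\bar g_t,\qquad t>0,$$

is therefore nonnegative, nonincreasing and right-continuous. It depends only on the margin.

The following comparison of surface area measures takes the place of Lemma 2.

**Lemma 5.** Let $\mathcal N$ be nonempty, compact and convex, and let $0\le\tau<\iota$. Then $S_{(\mathcal K+\mathcal N)_{-\tau}}\ge S_{\mathcal K_{-\tau}}$ as measures.

*Proof.* Let $\mathcal M=(\mathcal K+\mathcal N)_{-\tau}$ and $\mathcal M'=\mathcal K_{-\tau}+\mathcal N$, so that $\mathcal M'\subseteq\mathcal M$. By (F2), the measure $S_{\mathcal K_{-\tau}}$ is concentrated on the closed set

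$$\mathcal A=\{n\mid h_{\mathcal K_{-\tau}}(n)=h_{\mathcal K}(n)-\tau\}.$$

On $\mathcal A$, we have $h_{\mathcal M'}=h_{\mathcal K}+h_{\mathcal N}-\tau\ge h_{\mathcal M}\ge h_{\mathcal M'}$. A boundary point of $\mathcal M'$ with outer normal $n\in\mathcal A$ is thus also a boundary point of $\mathcal M$ with outer normal $n$. For every Borel set $\mathcal E$, (F1) gives

$$S_{\mathcal M}(\mathcal E)\ge S_{\mathcal M'}(\mathcal E\cap\mathcal A)\ge S_{\mathcal K_{-\tau}}(\mathcal E\cap\mathcal A)=S_{\mathcal K_{-\tau}}(\mathcal E).\qquad∎$$

**Theorem 6.** Let Assumptions 1 and 2 hold. Every convex body $\mathcal K\subset\mathbb R^d$ satisfies

$$\Phi_1(\mathcal K)\ge\int|\mathcal K+Q\mathcal L_0|\,dQ+\int_{\mathcal K}w(\delta_{\mathcal K}(p))\,dp. \tag{6}$$

*Proof.* Let $F(t)=\int|\mathcal W(h_{\mathcal K}+g_t^Q)|\,dQ$. Then $F(t)\le\Phi_1(\mathcal K)$, and $F(0)$ is the first term on the right of (6).

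*One increment:* Fix $0\le t<t'<\iota$, and set $\chi=(g_{t'}-g_t)/(t'-t)\ge0$. For $\tau=(1-\lambda)t+\lambda t'$ with $\lambda\in[0,1]$, let $\mathcal N_\tau=(1-\lambda)\mathcal L_t+\lambda\mathcal L_{t'}$. Then $g_t+(\tau-t)\chi=h_{\mathcal N_\tau}-\tau$, and hence

$$\mathcal W\big(h_{\mathcal K}+g_t^Q+(\tau-t)\chi^Q\big)=(\mathcal K+Q\mathcal N_\tau)_{-\tau}.$$

This set contains $\mathcal K$. By (F2) and Lemma 5, its volume is differentiable in $\tau$, with bounded derivative

$$\int\chi^Q\,dS_{(\mathcal K+Q\mathcal N_\tau)_{-\tau}}\ge\int\chi^Q\,dS_{\mathcal K_{-\tau}}.$$

The measure on the right does not depend on $Q$. Integrating over $\tau$ and $Q$, and using $\bar\chi\ge w(t')$, we obtain

$$F(t')-F(t)\ge\bar\chi\int_t^{t'}S(\mathcal K_{-\tau})\,d\tau\ge w(t')\,\big|\{p\in\mathcal K\mid t\le\delta_{\mathcal K}(p)<t'\}\big|.$$

*Summation:* Add these inequalities over a partition of $[0,T]$, where $T<\iota$, and let the mesh tend to zero. Right-continuity of $w$ and Fatou's lemma give

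$$F(T)-F(0)\ge\int_{\{\delta_{\mathcal K}<T\}}w(\delta_{\mathcal K}(p))\,dp.$$

Since $|\mathcal K_{-\iota}|=0$, letting $T\uparrow\iota$ proves (6). ∎

### B. Optimality of the Ball

The bound is exact for balls if redundant half-spaces occur only at vertices of $\mathcal L_t$.

**Definition 2** (Ridge-free margin). The margin $\rho$ is *ridge-free* if, for every $t>0$, each $n$ with $g_t(n)<\rho(n)$ has a neighborhood in $\mathbb S$ on which $h_{\mathcal L_t}$ agrees with a linear function.

Every planar margin is ridge-free, because (F2) and (F5) give $h_{\mathcal L_t}''+h_{\mathcal L_t}=0$ near such an $n$.

**Lemma 7.** If $\rho$ is ridge-free, then (6) is an equality for every ball.

*Proof.* Let $\mathcal K=r\mathcal B$. For $0\le t\le r$, the body $\mathcal M_t=\mathcal L_t+(r-t)\mathcal B$ has support function $r+g_t$. By (F3), $|\mathcal M_t|^{1/d}$ is concave in $t$. It is also continuous, so $|\mathcal M_t|$ is absolutely continuous on $[0,r]$.

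Fix $0<t<t'\le r$. Since $g_t\le g_{t'}\le\rho$, the difference $g_{t'}-g_t$ vanishes outside the open set $\{g_t<\rho\}$. Locally on this set, $h_{\mathcal M_t}$ is the support function of a ball of radius $r-t$. The boundary points with these normals are those of that ball, so $S_{\mathcal M_t}=S((r-t)\mathcal B)\,\sigma$ there. By (F1) and (F3),

$$d|\mathcal M_t|^{\frac{d-1}d}\Big(|\mathcal M_{t'}|^{\frac1d}-|\mathcal M_t|^{\frac1d}\Big)\le\int(g_{t'}-g_t)\,dS_{\mathcal M_t}=S((r-t)\mathcal B)\,(\bar g_{t'}-\bar g_t).$$

Dividing by $t'-t$ and letting $t'\downarrow t$ shows that $\frac{d^+}{dt}|\mathcal M_t|\le S((r-t)\mathcal B)\,w(t)$. Integration gives

$$\Phi_1(r\mathcal B)=|\mathcal M_r|\le|r\mathcal B+\mathcal L_0|+\int_0^rS((r-t)\mathcal B)\,w(t)\,dt.$$

The right-hand side is that of (6), and Theorem 6 supplies the reverse inequality. ∎

**Theorem 8** (Isoperimetric inequality). Let Assumptions 1 and 2 hold, and let $\rho$ be ridge-free. Every convex body with $|\mathcal K|=|r\mathcal B|$ satisfies

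$$\Phi_1(\mathcal K)\ge\Phi_1(r\mathcal B). \tag{7}$$

If $\mathcal L_0=\{0\}$, then more strongly

$$\frac{\Phi_1(\mathcal K)}{|\mathcal K|}\ge\frac{\Phi_1(s\mathcal B)}{|s\mathcal B|},\qquad s=\frac{d|\mathcal K|}{S(\mathcal K)}\le r. \tag{8}$$

If, in addition, $\rho$ is positive on an open hemisphere, then equality in (7) holds only for balls.

*Proof.* By (F3), $s\le r$, with equality only for balls. The function $|\mathcal K_{-t}|^{1/d}$ is concave on $[0,\iota]$ by (F3), and its slope at zero is $-|\mathcal K|^{1/d}/s$ by (F2). Therefore

$$\frac{|\mathcal K_{-t}|}{|\mathcal K|}\le\max\{1-t/s,0\}^d\le\max\{1-t/r,0\}^d\qquad\forall t\ge0.$$

These are the probabilities that a uniformly chosen point has depth at least $t$ in $\mathcal K$, $s\mathcal B$ and $r\mathcal B$, respectively. Since $w$ is nonincreasing,

$$\frac1{|\mathcal K|}\int_{\mathcal K}w(\delta_{\mathcal K})\ge\frac1{|s\mathcal B|}\int_{s\mathcal B}w(\delta_{s\mathcal B})\ge\frac1{|r\mathcal B|}\int_{r\mathcal B}w(\delta_{r\mathcal B}). \tag{9}$$

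By (F4) and (9), both terms on the right of (6) are minimized by $r\mathcal B$. Lemma 7 then gives (7).

If $\mathcal L_0=\{0\}$, the first term in (6) is $|\mathcal K|$. The first inequality in (9) and Lemma 7 give (8).

Finally, $\Phi_1(t\mathcal B)/t^d=|\mathcal W(1+\rho/t)|$. By (F2), its derivative is $-t^{-2}\int\rho\,dS_{\mathcal W(1+\rho/t)}$. If $\rho>0$ on an open hemisphere, this is negative by (F1). Equality in (7) together with (8) then forces $s=r$, so $\mathcal K$ is a ball. ∎

## V. Case Studies on Maximal Safe Sets

### A. Three Vehicles

Let $a$ be the unit vector opposite to the heading or velocity, and let $\theta\in[0,\pi]$ be the angle between $n$ and $a$. Each system below satisfies Assumption 1. We specify a margin for each, taken to be zero outside the stated range of $\theta$.

*1) Double integrator in $\mathbb R^d$:* Let $\dot p=z$, $\dot z=u$ and $\|u\|\le u_{\max}$. The usual braking margin [3] is

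$$\rho=c\cos^2\theta\quad(\theta\le\pi/2),\qquad c=\frac{\|z\|^2}{2u_{\max}}.$$

Where $\rho>0$, we have $\dot b_n=\langle n,z\rangle(1-\langle n,u\rangle/u_{\max})\le0$.

*2) Dubins vehicle in $\mathbb R^d$:* Let $\dot p=z$, $\|z\|=1$ and $\|\dot z\|\le1/R$. The turning margin, given for $d=2$ in [4], is

$$\rho=R(1-\sin\theta)\quad(\theta\le\pi/2).$$

Where $\rho>0$, we have $\dot b_n=(R\dot\theta-1)\cos\theta\le0$ almost everywhere.

*3) Kinematic bicycle:* With the slip angle $\beta$ as steering input, the model in [2] reads

$$\dot p=v\,(\cos(\psi+\beta),\ \sin(\psi+\beta)),\qquad\dot\psi=\frac{2v}L\sin\beta.$$

Let $0<v_{\min}\le v\le v_{\max}$ and $|\beta|\le\beta_0$, where $0<\beta_0<\pi/2$. With $R=L/(2\sin\beta_0)$, set

$$\rho=R(1-\sin(\theta+\beta_0))\quad(\theta\le\pi/2-\beta_0).$$

Let $\vartheta$ be the signed angle from $-n$ to the heading. Where $\rho>0$, the function $b_n$ is the maximum of the two functions $b_n^\pm$ obtained by substituting $\pm\vartheta$ for $\theta$. Differentiation gives

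$$\dot b_n^\pm=v\cos\vartheta\,\frac{\sin(\pm\beta-\beta_0)}{\sin\beta_0}\le0.$$

All three systems have the following properties.

- **(P1)** From every state, some input keeps $b_n$ nondecreasing for all time.
- **(P2)** Along every trajectory, $b_n$ is nonincreasing while $\rho_z(n)>0$.
- **(P3)** For every $\varepsilon>0$, there is $\kappa>0$ such that $\rho_z(n)\ge\varepsilon$ implies $\langle n,\dot p\rangle\le-\kappa$ for all inputs.
- **(P4)** If $\rho_z(n)=0$, then $\rho_z(m)=O(\|m-n\|^2)$ as $m\to n$.

For (P1), the double integrator uses $u=u_{\max}n$. The other two vehicles steer fully away from the wall until $\theta\ge\pi/2$ and then drive straight. This keeps $b_n$ constant while $\rho>0$ and gives $\langle n,\dot p\rangle\ge0$ afterwards. Properties (P2)–(P4) follow from the displayed formulas. By (P1), each $b_n$ is a CBF on its safe set, so Assumption 2 holds.

**Lemma 9.** For the double integrator with $z\ne0$ and for the Dubins vehicle, the margin is ridge-free in every dimension, and $\mathcal L_0=\{0\}$.

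*Proof.* Fix $t>0$ and regard $\varphi=t+\rho$ as a $C^1$ function of $\theta\in[0,\pi]$. It equals $t$ for $\theta\ge\pi/2$. For $\theta<\pi/2$, write $(\varphi/\cos\theta)'=Y/\cos^2\theta$. For the two systems, respectively,

$$Y=(t-c\cos^2\theta)\sin\theta,\qquad\varphi''+\varphi=t-c\cos^2\theta+2c\sin^2\theta,$$

$$Y=(t+R)\sin\theta-R,\qquad\varphi''+\varphi=t+R.$$

Define $\theta_t\in[0,\pi/2)$ by $\cos^2\theta_t=\min\{1,t/c\}$ in the first case and by $\sin\theta_t=R/(t+R)$ in the second. Then $Y\le0$ on $[0,\theta_t]$, $Y(\theta_t)=0$, and $\varphi''+\varphi\ge0$ beyond $\theta_t$.

Let $\mu=\varphi(\theta_t)/\cos\theta_t$. Define $\hat\varphi=\mu\cos\theta$ on $[0,\theta_t]$ and $\hat\varphi=\varphi$ elsewhere, so that $\hat\varphi\le\varphi$. The even periodic extension of $\hat\varphi$ is $C^1$ and satisfies $\hat\varphi''+\hat\varphi\ge0$. By (F5), it is the support function of a mirror-symmetric planar convex set. Revolving this set about the axis $a$ gives a convex subset of $\mathcal L_t$. Hence $\hat\varphi\le h_{\mathcal L_t}\le\varphi$, with equality throughout for $\theta\ge\theta_t$.

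A vector $n$ with $\theta<\theta_t$ is a positive combination of two unit vectors at angle $\theta_t$ to $a$. Sublinearity of $h_{\mathcal L_t}$ gives $h_{\mathcal L_t}(n)\le\mu\langle a,n\rangle=\hat\varphi$. Thus $h_{\mathcal L_t}$ is linear on the open cap $\theta<\theta_t$, and the margin is ridge-free.

Finally, $\rho=0$ for $\theta\ge\pi/2$, so every point of $\mathcal L_0$ has the form $\lambda a$ with $\lambda\ge0$. As $\theta\uparrow\pi/2$, the condition $\lambda\cos\theta\le\rho=O(\cos^2\theta)$ forces $\lambda=0$. ∎

### B. Inevitable Collision States

To pass from $B_1$ to the maximal safe set, we need an auxiliary identification. Its counterpart for a Dubins car and a half-plane is [4, Thm. 2].

**Lemma 10.** For the three vehicles, a state $x_0$ is viable if and only if $B_1(x_0)\ge0$.

*Proof.* Sufficiency follows from (P1). For necessity, take a trajectory from $x_0$ that avoids $\operatorname{Int}\mathcal K$, and fix $0<\varepsilon<\iota$. The trajectory stays at distance at least $\varepsilon$ from $\tilde{\mathcal K}=\mathcal K_{-\varepsilon}$. Let $\tilde b_n$, $\tilde B_1$ and $\tilde\nu$ refer to $\tilde{\mathcal K}$, and suppose that $\tilde B_1(x_0)<0$.

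Assume there is a first instant at which $\tilde B_1=0$, and let $n$ attain the maximum then. If $\rho_z(n)>0$, (P2) gives $\tilde b_n\ge0$ slightly earlier, which is impossible. Hence $\rho_z(n)=0$ and $\langle n,p\rangle=h_{\tilde{\mathcal K}}(n)$. Let $m$ be the normalization of $n+\eta\tilde\nu(p)$, with $\eta>0$ small. Sublinearity of $h_{\tilde{\mathcal K}}$ and (P4) give

$$\tilde b_m\ge\frac{\eta\varepsilon}{1+\eta}-O(\eta^2)>0,$$

which contradicts $\tilde B_1=0$.

Thus $\tilde B_1<0$ for all time. In particular, $\rho_z(\tilde\nu(p))>\operatorname{dist}(p,\tilde{\mathcal K})\ge\varepsilon$. By (P3), this distance has derivative $\langle\tilde\nu(p),\dot p\rangle\le-\kappa$ at almost all times, which is again impossible.

Therefore $\tilde B_1(x_0)\ge0$. As $\varepsilon\downarrow0$, we have $h_{\tilde{\mathcal K}}\to h_{\mathcal K}$ uniformly by (F2), so $B_1(x_0)\ge0$. ∎

**Corollary 11.** Consider the double integrator at a nonzero speed or the Dubins vehicle, in any dimension $d\ge2$, or the kinematic bicycle. Among convex obstacles of given volume, the orientation-averaged volume of non-viable positions is minimized by balls, and only by balls.

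*Proof.* By Lemma 10, this volume equals $\Phi_1$. For the first two systems, apply Lemma 9 and Theorem 8. For the bicycle, apply Theorem 4. ∎

*Remark 1.* Convexity cannot be omitted. Consider the planar Dubins vehicle, a disc $\mathcal K$, and $\eta>0$. The oriented lines that the vehicle can join within path length $\eta$ form a neighborhood of its current line, since the lateral dynamics have a controllable linearization. By equivariance and compactness, finitely many lines serve all states within distance $2R$ of $\mathcal K$. States farther away can circle forever.

Remove from $\mathcal K$ thin strips around these lines, of total area less than $\eta$. For the remaining obstacle, all non-viable positions lie in $\mathcal K+\eta\mathcal B$. Their excess over the obstacle's area tends to zero with $\eta$, whereas the excess for a disc of the same area stays bounded away from zero.

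## VI. Numeric Examples

The table lists the planar constants in (2) and (4), with $\omega=\pi/2-\beta_0$.

| System | $\bar\rho$ | $\pi\overline{\rho^2}$ | $\sup_{\mathcal K}(\Phi_2-\Phi_1)$ |
|---|---|---|---|
| Double integrator | $c/4$ | $3\pi c^2/16$ | $\pi c^2/4$ |
| Dubins vehicle | $R(\frac12-\frac1\pi)$ | $R^2(\frac{3\pi}4-2)$ | $\pi R^2/4$ |
| Bicycle | $\frac R\pi(\omega-\sin\omega)$ | $R^2(\frac{3\omega}2-2\sin\omega+\frac{\sin2\omega}4)$ | $\frac{R^2}4(2\omega-\sin2\omega)$ |

By Lemma 10, the last column also measures the loss against the maximal safe set. For the bicycle, partial knowledge therefore costs, on average over headings, less than a quarter of the area of one turning disc for every convex obstacle.

**Example 1.** For the planar double integrator, $\rho''+\rho\ge-c$. If $\partial\mathcal K$ has radius of curvature at least $c$ everywhere, Theorem 3 gives the exact formula

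$$\Phi_1(\mathcal K)=|\mathcal K|+\frac c4S(\mathcal K)-\frac{\pi c^2}{16}.$$

Here $r\ge c$ and $g_r=\rho$, so (5) is an equality. For $c=1$, the ellipse with semi-axes $8$ and $4$ excludes an area of about $9.49$ beyond its own. The disc of equal area excludes about $8.69$. Using $B_2$ adds $\pi/4$ in both cases.

**Example 2.** For the double integrator in $\mathbb R^3$ and $r\ge c$, the body of revolution $\mathcal L_r$ has support function $r+\rho$. Direct integration and Proposition 1 give

$$\Phi_1(r\mathcal B)=4\pi\Big(\frac{r^3}3+\frac{r^2c}6-\frac{rc^2}{30}+\frac{c^3}{210}\Big),\qquad\Phi_2(r\mathcal B)-\Phi_1(r\mathcal B)=8\pi\Big(\frac{rc^2}{15}+\frac{c^3}{105}\Big).$$

The difference grows with $r$. The obstacle-independent bound of Theorem 3 therefore does not extend to three dimensions.

## VII. Conclusion

For barriers obtained by shifting a half-space CBF with a Lipschitz margin, round obstacles exclude the least orientation-averaged volume among convex obstacles of equal size. This holds for every planar system that is equivariant under rigid motions, and in every dimension for ridge-free margins. For three standard vehicles, the same statement holds for the inevitable collision states. In the plane, the worst-case cost of partial knowledge equals the Dirichlet energy of the margin. It remains open whether (7) holds for all margins when $d\ge3$.
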